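\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\EE{\mathbb E}
\def\RR{\mathbb R}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Isf}{\mathsf I}
\newcommand{\al}{\alpha}
\newcommand{\alb}{\bar\alpha}
\newcommand{\Cleg}{C_{\rm leg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{How Much Must the Primary Decode in the Gaussian Cognitive Interference Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In strong interference, the known capacity achieving schemes for the Gaussian cognitive interference channel have the primary receiver decode the cognitive message. We ask how much of this decoding is necessary. We consider any primary receiver that reaches its decision through finitely many affine comparisons on its input, a class that approximates every decoder, and we measure the information that the outcomes of these comparisons carry about the cognitive message. The codebooks and the cognitive encoder and decoder are arbitrary. For strong interference we show:
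(1) that in the ``primary decodes cognitive'' and ``very strong interference'' regimes, at every Pareto-optimal point of the capacity region, the outcomes must determine all but a vanishing fraction of the cognitive message;
(2) that for all gains and powers, and any limit on this information, time sharing among three schemes is optimal to within $1.59$ bits/s/Hz for the cognitive user and one bit/s/Hz for the primary user;
(3) that if the primary link keeps a capacity achieving code and its minimum distance decoder, then the cognitive rate exceeds the rate of Jovi\v{c}i\'c and Viswanath by less than one bit/s/Hz. This last gap vanishes as the rate grows, and an example shows that it is not always zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the {\it cognitive interference channel}~\cite{DMT}, a {\em cognitive} user shares the medium with a {\em primary} user and knows the primary message in advance. The model is meant to describe a new radio entering a band that is already in use. It therefore matters what a coding scheme demands of the primary receiver. A scheme that works with an ordinary single-user decoder leaves the primary system as it is, while a scheme that makes the primary receiver decode the cognitive signal does not.

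\smallskip
\noindent
{\bf Past work.}
In ``weak interference'' a single-user primary decoder achieves capacity~\cite{JV,WVA}. For this regime, Jovi\v{c}i\'c and Viswanath~\cite{JV} also found the largest cognitive rate at which the primary user keeps both its rate and its decoder. In ``strong interference'' the known optimal schemes have the primary receiver decode both messages. This is so in the ``very strong interference'' regime~\cite{MYK}, in the ``primary decodes cognitive'' regime of Rini, Tuninetti and Devroye~\cite{RTD}, which is our starting point, and for very large cross gains~\cite{JV,RTD2,VV}. Capacity is known to within one bit/s/Hz for all parameters~\cite{RTD2}.

The strong interference converses use the fact that the primary receiver {\em can} decode the cognitive message. They do not show that it {\em must}. For very large gains, \cite{JV} argues for multiuser decoding by exhibiting an optimal scheme that uses it, but we know of no converse that rules out other designs. The closest results on restricted receivers fix the code ensemble, as in Lapidoth's work on nearest neighbor and mismatched decoding~\cite{LapNN,LapMAC}; see also~\cite{BET} and the survey~\cite{SGSM}. The choice of ensemble matters: on the classical interference channel, discrete inputs bring the rates of ``treating interference as noise'' close to capacity~\cite{DTD,QHY}.

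\smallskip
\noindent
{\bf Contributions.}
We describe a primary receiver by the {\em record} of the affine comparisons it makes. For arbitrary codes in strong interference, we:
\noindent
\\1) Prove that, on the Pareto boundary of the outer bound of~\cite{MGKS}, the record determines both messages up to a vanishing fraction of their bits. Hence decoding is necessary in the regimes of~\cite{MYK,RTD}.
\\2) Determine, to within a constant gap, the trade-off between the two rates and the amount of cognitive information in the record.
\\3) Solve the coexistence problem of~\cite{JV} for a minimum distance primary decoder, to within a gap that is below one bit/s/Hz and decays exponentially in the cognitive rate.

\smallskip
\noindent
{\bf Organization.}
Section~\ref{sec:model} gives the model and the known results that we use;
Section~\ref{sec:outer} proves the outer bound and the necessity of decoding;
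Section~\ref{sec:gap} proves the constant gap;
Section~\ref{sec:legacy} treats an unmodified primary link; and
Section~\ref{sec:conclusion} lists what remains open.

\section{Channel model and known results}
\label{sec:model}

The Gaussian cognitive interference channel (G-CIFC) in standard form is
\begin{align*}
Y_1 &= X_1+aX_2+Z_1,\\
Y_2 &= |b|X_1+X_2+Z_2,
\end{align*}
with $a,b\in\mathbb C$, unit-variance proper-complex Gaussian noises, and average power constraints $P_1,P_2>0$. Logarithms are natural, so one bit is $\log 2$. For block-length $N$, the messages $W_1,W_2$ are independent and uniform, and $W_i$ takes $e^{NR_i}$ values. The cognitive codeword is a function of $(W_1,W_2)$, and the primary codeword is a function of $W_2$. Receiver~$i$ must recover $W_i$ with vanishing average error probability. ``Strong interference'' means $|b|>1$.

We identify a block with a vector in $\RR^d$, $d=2N$, scaled so that the noise is $\Ncal(0,I)$ and $\EE\|X_i\|^2\le dP_i$. We write $\Ccal(x)=\log(1+x)$, $\alb=1-\al$, and
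\[
\Lambda(\al)=1+|b|^2P_1+P_2+2|b|\sqrt{\alb P_1P_2}.
\]

A {\em record} of the primary receiver is a finitely valued function $V$ of the block $Y_2$ whose level sets, called {\em cells}, are convex, and which determines the estimate $\widehat W_2$. Suppose a receiver makes finitely many comparisons between affine functions of $Y_2$, each chosen according to the earlier outcomes, and then processes the outcomes arbitrarily. The list of outcomes is a record, since each cell is an intersection of half-spaces. This covers successive cancellation, quantizers and hard demappers. For a minimum distance search over any finite list of vectors, with ties broken by index, the index of the winner alone is a record.

For $D\ge0$, let $\Rcal(D)$ be the closure of the set of rate pairs achievable with a record that satisfies
\begin{equation}
\limsup_{N\to\infty}\tfrac1N I(W_1;V|W_2)\le D.
\label{eq:budget}
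\end{equation}
A single-user minimum distance decoder has $V=\widehat W_2$ and meets \eqref{eq:budget} with $D=0$. By Fano's inequality, a search with $e^{ND}$ candidates for each primary message meets it with the given $D$. Any decoder can be approximated by one that is constant on the cells of a finite grid. Hence $\Rcal(D)$ is the capacity region when $D\ge\Ccal(P_1)$.

\begin{thm}{\textbf{``Strong interference'' results of~\cite{MGKS,MYK,RTD}.}}
\label{thm:known}
For $|b|>1$, every achievable pair is dominated by a point
\begin{equation}
\big(\Ccal(\al P_1),\ \log\Lambda(\al)-\Ccal(\al P_1)\big),\quad \al\in[0,1].
\label{eq:boundary}
\end{equation}
All these points are achievable in the ``very strong interference'' regime,
\[
(|a|^2-1)P_2-(|b|^2-1)P_1\ge2\big|a-|b|\big|\sqrt{P_1P_2},
\]
and in the ``primary decodes cognitive'' regime, where for both $\al=0$ and $\al=1$
\begin{align*}
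&P_2\big|1-a|b|\big|^2(1+\al P_1)\\
&\quad\ge(|b|^2-1)\big(1+P_1+|a|^2P_2+2\Re\{a\}\sqrt{\alb P_1P_2}\big).
\end{align*}
\end{thm}

\begin{thm}{\textbf{Single-user scheme of~\cite{JV,WVA}.}}
\label{thm:tin}
For every $b$ and $\al\in[0,1]$, the point
\begin{equation}
\big(\Ccal(\al P_1),\ \log\Lambda(\al)-\Ccal(|b|^2\al P_1)\big)
\label{eq:tin}
\end{equation}
can be approached with a minimum distance search over scaled primary codewords. For $|b|\le1$ these points form the Pareto boundary of the capacity region.
\end{thm}

In this scheme the cognitive user relays $X_2$ with power $\alb P_1$ and spends the rest on Dirty Paper Coding (DPC)~\cite{Costa}. The DPC signal is asymptotically orthogonal to $X_2$ and independent of the other primary codewords, so the random coding argument of~\cite{LapNN} applies to the minimum distance rule. Thus $D=0$ costs nothing when $|b|\le1$.

\section{New outer bound}
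\label{sec:outer}

\subsection{The necessity of decoding}

Define
\begin{equation}
\kappa=\frac{\Ccal(|b|^2P_1)-\Ccal(P_1)}{\Ccal(P_1)}.
\label{eq:kappa}
\end{equation}
For $|b|>1$ we have $0<\kappa\,\Ccal(P_1)\le\log|b|^2$.

\begin{thm}{\textbf{Outer bound with limited decoding.}}
\label{thm:outer}
Let $|b|>1$ and $(R_1,R_2)\in\Rcal(D)$. Then $R_1=\Ccal(\al P_1)$ for some $\al\in[0,1]$, and the slack
\[
\Delta=\log\Lambda(\al)-R_1-R_2
\]
satisfies
\begin{subequations}
\begin{align}
\Delta&\ge\frac{|b|^2-1}{\Lambda(\al)}\,[R_1-D]^+,
\label{eq:outer1}\\
\Delta&\ge\kappa\,[R_1-D-\log3]^+-\log2.
\label{eq:outer2}
\end{align}
\end{subequations}
\end{thm}

The outer bound of Th.~\ref{thm:known} is the statement $\Delta\ge0$. Each new bound adds a penalty for the part of the cognitive message that is missing from the record. The bound \eqref{eq:outer2} gives the constant gap of Section~\ref{sec:gap}. The bound \eqref{eq:outer1} has no additive constant, and its proof gives an exact result.

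\begin{thm}{\textbf{The primary must decode the cognitive.}}
\label{thm:must}
Let $|b|>1$. If a sequence of codes has vanishing error probability and rates converging to a point \eqref{eq:boundary}, then every record of the primary receiver satisfies
\[
H(W_1,W_2|V)=o(N).
\]
In particular, it has at least $e^{N(R_1+R_2)-o(N)}$ cells. In the ``primary decodes cognitive'' and ``very strong interference'' regimes this applies to every Pareto-optimal point of the capacity region.
\end{thm}

The idea behind both theorems is as follows. When $\Delta$ is small, $Y_2$ is close to Gaussian, so its law on a convex cell is close to log-concave. But since $|b|>1$, the cognitive codewords inside a cell can still be told apart after more noise is added. A nearly log-concave law cannot consist of many such well separated clusters.

\subsection{Two lemmas on convex cells}

Let $\gamma=\Ncal(0,\Lambda I)$ on $\RR^d$, and let $\gamma_v$ be $\gamma$ conditioned on a convex cell $v$ of positive volume. Put $\Ncal_t=\Ncal(0,tI)$, and write $\KL$ for relative entropy. The first lemma is a known strong data processing inequality~\cite{CCSW,KO}. We recall its proof.

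\begin{lem}
\label{lem:sdpi}
For every law $\nu$ and every $t>0$,
\[
\KL(\nu*\Ncal_t\,\|\,\gamma_v*\Ncal_t)\le\frac{\Lambda}{\Lambda+t}\,\KL(\nu\|\gamma_v).
\]
\end{lem}

\begin{IEEEproof}
Assume the right side is finite, and call the left side $k(t)$. The density $f_t$ of $\gamma_v*\Ncal_t$ satisfies $-\nabla^2\log f_t=I/t-\Gamma/t^2$, where $\Gamma$ is the posterior covariance under the prior $\gamma_v$. The Brascamp--Lieb inequality~\cite{BL} gives $\Gamma\preceq(1/\Lambda+1/t)^{-1}I$, so $-\nabla^2\log f_t\succeq I/(\Lambda+t)$. By the Bakry--\'Emery criterion~\cite{BGL}, $k(t)\le\frac{\Lambda+t}{2}J(t)$, where $J(t)$ is the relative Fisher information of the two laws. De Bruijn's identity $k'=-J/2$ (see~\cite{KO}) shows that $(\Lambda+t)k(t)$ is non-increasing on $t>0$. Finally, $k(0+)\le\KL(\nu\|\gamma_v)$ by data processing.
\end{IEEEproof}

The second lemma says that for a nearly log-concave input, mutual information is nearly convex in the logarithm of the noise variance. Its first step is the comparison of entropies under the convex order used in~\cite{Yu}.

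\begin{lem}
\label{lem:convex}
Let $V$ be finitely valued and let $Y\in\RR^d$ have moments of all orders. Suppose $\EE\,\KL(P_{Y|V}\|\gamma_V)\le N\delta$. Put $Y_{(t)}=Y+\sqrt tZ'$, with $Z'\sim\Ncal(0,I)$ independent of $(V,Y)$, and $\Isf(t)=\frac1NI(Y;Y_{(t)}|V)$. Then for $0<t_0<t_1<t_2$,
\begin{equation}
\delta+\Isf(t_0)-\Isf(t_1)\ge\frac{\log(t_1/t_0)}{\log(t_2/t_1)}\big(\Isf(t_1)-\Isf(t_2)\big).
\label{eq:three}
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $e^{-\phi_v}$ be the density of $\gamma_v*\Ncal_{t_0}$. The function $\phi_v$ is convex, and data processing gives
\[
\EE\,\phi_V(Y_{(t_0)})\le h(Y_{(t_0)}|V)+N\delta.
\]
Fix $u>0$ and put $t=t_0e^{2u}$. With the same $Z'$ in both variables, $Y_{(t_0)}=e^{-u}Y_{(t)}+(1-e^{-u})Y$. Hence
\begin{align*}
\widehat Y&:=\EE[Y_{(t_0)}|Y_{(t)},V]\\
&\phantom{:}=e^{-u}Y_{(t)}+(1-e^{-u})\,\EE[Y|Y_{(t)},V].
\end{align*}
Given $V$, this is a smooth function of $Y_{(t)}$ with Jacobian $e^{-u}(I+(e^u-1)A)$, where
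\[
A=\Cov(Y|Y_{(t)},V)/t\succeq0.
\]
The Jacobian is symmetric and at least $e^{-u}I$, so the map is a diffeomorphism. Non-negativity of relative entropy and Jensen's inequality give
\[
h(\widehat Y|V)\le\EE\,\phi_V(\widehat Y)\le\EE\,\phi_V(Y_{(t_0)}).
\]
Put $F(u)=\Isf(t_0e^{2u})$ and $c=F(0)+\delta$. We change variables in $h(\widehat Y|V)$ and use $h(Y_{(t)}|V)=N\Isf(t)+\frac d2\log(2\pi et)$ to obtain
\begin{equation}
F(u)+\tfrac1N\EE\log\det\big(I+(e^u-1)A\big)\le c.
\label{eq:logdet}
\end{equation}

The function
\[
x\mapsto\frac{\log(1+(e^u-1)x)}{x}=\int_0^{e^u-1}\frac{dz}{1+zx}
\]
is convex on $x\ge0$. At $x=1$ it has value $u$ and slope $-\eta$, where $\eta=u-1+e^{-u}\in(0,u)$. Comparing it with this tangent gives
\begin{equation}
\log(1+(e^u-1)x)\ge ux+\eta\,(x-x^2),\quad x\ge0.
\label{eq:tangent}
\end{equation}
As a function of $1/t$, the first two derivatives of $N\Isf$ are $\frac12\EE\tr(tA)$ and $-\frac12\EE\tr\big((tA)^2\big)$~\cite{GSV,PP}. Equivalently,
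\[
F'=-\tfrac1N\EE\tr A,\qquad F''=\tfrac2N\EE\tr(A-A^2).
\]
Applying \eqref{eq:tangent} to the eigenvalues of $A$ in \eqref{eq:logdet} yields
\[
F-uF'+\tfrac\eta2F''\le c\quad\text{for all }u>0.
\]

Let $q=F-uF'-c$. Then $q'=-uF''$, so $q'\ge(2u/\eta)\,q$. If $q$ were positive at some point, then $q'\ge2q$ from there on, and $q$ would grow exponentially. But $F$ is non-increasing and $\EE\tr A\le d$, so $q$ grows at most linearly. Thus $q\le0$.

Since $q/u^2$ is the derivative of $(c-F(u))/u$, this ratio is non-increasing. For $u_i=\frac12\log(t_i/t_0)$ we conclude that
\[
(c-F(u_1))(u_2-u_1)\ge(F(u_1)-F(u_2))\,u_1,
\]
which is \eqref{eq:three}.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm:outer} and~\ref{thm:must}}

Consider a sequence of codes with vanishing error probability and rates converging to $(R_1,R_2)$. Write $Y=Y_2$, $U=(W_1,W_2)$ and $r=\frac1NH(U|V)$. Under \eqref{eq:budget},
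\begin{equation}
r\ge\tfrac1NH(W_1|V,W_2)\ge[R_1-D]^+-o(1).
\label{eq:r}
\end{equation}
Cells of zero volume have probability zero and are ignored.

\smallskip
\noindent{\em Step 1: output power.}
Define $p_N$ by
\begin{equation}
\Ccal(p_N)=\tfrac1NI(X_1;X_1+Z_1|W_2).
\label{eq:pN}
\end{equation}
Fano's inequality gives $\Ccal(p_N)\ge R_1-o(1)$. The Gaussian maximum entropy bound gives $\EE\|X_1-\EE[X_1|W_2]\|^2\ge d\,p_N$, and so
\begin{equation}
\EE\big\|\EE[X_1|W_2]\big\|^2\le d\,(P_1-p_N).
\label{eq:mean}
\end{equation}
Therefore $R_1=\Ccal(\al P_1)$ with $\al\le1$, and $p_N\ge\al P_1-o(1)$. Since $X_2$ is a function of $W_2$, Cauchy--Schwarz gives $\frac1d\EE\|Y\|^2\le\Lambda+o(1)$, where $\Lambda=\Lambda(\al)$. Given $U$, the output $Y$ is Gaussian with covariance $I$. Hence, for $\gamma=\Ncal(0,\Lambda I)$,
\[
\tfrac1N\EE\,\KL(P_{Y|U}\|\gamma)\le\log\Lambda+o(1).
\]
We split this divergence by the chain rule over $V$. The part due to $V$ is at least $I(U;V)=H(U)-Nr$, so
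\begin{equation}
\tfrac1N\EE\,\KL(P_{Y|U,V}\|\gamma_V)\le\Delta+r+o(1).
\label{eq:cellKL}
\end{equation}

\smallskip
\noindent{\em Step 2: the noise margin.}
Let $t_1=|b|^2-1$ and $Y_{(t)}=Y+\sqrt tZ'$, with $Z'$ independent of everything else. Given $U$, the vector $(Y_{(t_1)}-X_2)/|b|+aX_2$ has the same law as $Y_1$. One can therefore obtain $W_2$ from $V$, form this vector, and run the cognitive decoder on it. By the union bound and Fano's inequality,
\begin{equation}
\tfrac1NI(U;Y_{(t_1)}|V)=r-o(1).
\label{eq:margin}
\end{equation}

\smallskip
\noindent{\em Step 3: the bound \eqref{eq:outer1} and Th.~\ref{thm:must}.}
We have
\[
I(U;Y_{(t_1)}|V)\le\EE\,\KL(P_{Y|U,V}*\Ncal_{t_1}\,\|\,\gamma_V*\Ncal_{t_1}).
\]
Lemma~\ref{lem:sdpi}, \eqref{eq:cellKL} and \eqref{eq:margin} then give $r\le\frac{\Lambda}{\Lambda+t_1}(\Delta+r)+o(1)$, that is,
\begin{equation}
\frac{|b|^2-1}{\Lambda}\,r\le\Delta+o(1).
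\label{eq:linear}
\end{equation}
With \eqref{eq:r}, this proves \eqref{eq:outer1}. At a point \eqref{eq:boundary} we have $\Delta=0$, so $r\to0$ and $H(V)\ge I(U;V)=N(R_1+R_2)-o(N)$. Together with Th.~\ref{thm:known}, this proves Th.~\ref{thm:must}.

\smallskip
\noindent{\em Step 4: the bound \eqref{eq:outer2}.}
The right side of \eqref{eq:outer2} is non-positive if $|b|^2\le2$ or if $R_1-D\le\log3$, and the bound then follows from $\Delta\ge0$. Assume that neither holds. Since
\[
\EE\,\KL(P_{Y|V}\|\gamma_V)=\EE\,\KL(P_{Y|U,V}\|\gamma_V)-I(U;Y|V),
\]
\eqref{eq:cellKL} and \eqref{eq:margin} show that Lemma~\ref{lem:convex} applies with $\delta=\Delta+o(1)$. We take
\[
t_0=t_1/|b|^2,\qquad t_2=t_1(1+P_1).
\]
The ratio of logarithms in \eqref{eq:three} is then $\log|b|^2/\Ccal(P_1)\ge\kappa$.

By \eqref{eq:margin} and data processing, $\Isf(t_1)\ge r-o(1)$. Next, because $V$ is a function of $Y$,
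\begin{align*}
N\Isf(t)&=I(U;Y_{(t)}|V)+I(Y;Y_{(t)}|U,V)\\
&=I(U;Y_{(t)}|V)+N\Ccal(1/t)-I(V;Y_{(t)}|U).
\end{align*}
The first term is at most $Nr$, and $I(V;Y_{(t)}|U)$ is non-increasing in $t$. So, by \eqref{eq:margin},
\begin{align*}
\Isf(t_0)-\Isf(t_1)&\le\Ccal(1/t_0)-\Ccal(1/t_1)+o(1)\\
&=\log(2-|b|^{-2})+o(1).
\end{align*}
Finally, $N\Isf(t_2)\le H(W_2|V)+I(Y;Y_{(t_2)}|W_2)$, which gives
\[
\Isf(t_2)\le\Ccal\Big(\frac{1+|b|^2P_1}{t_2}\Big)+o(1)\le\log3+o(1),
\]
since the argument of $\Ccal$ is at most $|b|^2/(|b|^2-1)\le2$. Substituting these three estimates in \eqref{eq:three} and using \eqref{eq:r} proves \eqref{eq:outer2}. Both bounds are continuous in the rates, so they hold on the closure $\Rcal(D)$. \hfill$\blacksquare$

\smallskip
Steps 1--3 also apply to the classical Gaussian interference channel with $|b|>1$, if $\gamma$ is centered at $\EE Y_2$ and $\Lambda=\Lambda(1)$. There too, whenever $R_1+R_2=\Ccal(|b|^2P_1+P_2)$, every record of receiver~2 satisfies $H(W_1,W_2|V)=o(N)$.

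\section{Approximate capacity with limited decoding}
\label{sec:gap}

We now show that \eqref{eq:outer2} is tight up to a constant. Write
\[
c_1=\Ccal(P_1),\quad c_b=\Ccal(|b|^2P_1),\quad c_s=\Ccal(|b|^2P_1+P_2).
\]

\begin{thm}{\textbf{Constant gap.}}
\label{thm:gap}
Let $|b|>1$ and $D\ge0$. Every pair in $\Rcal(D)$ satisfies $R_1\le c_1$ and
\begin{equation}
R_1+R_2+\kappa[R_1-D-\log3]^+\le c_s+\log4.
\label{eq:gapout}
\end{equation}
Conversely, $\Rcal(D)$ contains every non-negative pair with $R_1\le c_1-\log3$ and
\begin{equation}
R_1+R_2+\kappa[R_1-D]^+\le c_s-\log\tfrac32.
\label{eq:gapin}
\end{equation}
Moreover, for every $(R_1,R_2)\in\Rcal(D)$, the pair
\[
\big([R_1-\log3]^+,\ [R_2-\log2]^+\big)
\]
can be approached by time sharing among three schemes, with a minimum distance search over at most $e^{ND}$ candidates for each primary message.
\end{thm}

Up to constants, then, a cognitive bit that the primary receiver decodes costs the primary user one bit. A cognitive bit that it does not decode costs $1+\kappa=\Ccal(|b|^2P_1)/\Ccal(P_1)$ bits. No choice of codebooks and no form of pre-coding improves on this by more than the gap.

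\begin{IEEEproof}
The bound \eqref{eq:gapout} follows from \eqref{eq:outer2} and $\log\Lambda(\al)\le c_s+\log2$.

For the inner bound, Th.~\ref{thm:tin} with $\al=0$ and with $\al=1$ shows that
\[
E_0=(0,c_s),\qquad E_1=(c_1,\ c_s-c_b)
\]
are approached with single-user decoding. The sum rate of $E_1$ is $c_s-\kappa c_1$.

If $P_1\le2$, then $E_0$ already covers the inner bound. Otherwise we use a third scheme, built from the layers of~\cite{RTD2}. Split $W_2$ into $(W_2',W_2'')$ and let $X_2$ carry $W_2'$. The cognitive transmitter sends the sum of two signals. One is a Gaussian codeword of power $2$ that carries $W_2''$. The other is a DPC signal of power $P_1-2$ that carries $W_1$ and is pre-coded against $aX_2$ only. Receiver~1 sees noise of power $3$ and achieves $\Ccal((P_1-2)/3)=c_1-\log3$.

Receiver~2 decodes $W_2'$ at rate $c_s-c_b$, treating $X_1$ as noise. It then emulates $Y_1$ as in Step~2 and decodes $W_1$. It can now remove $X_2$ and the DPC signal, and it decodes $W_2''$ at rate $\Ccal(2|b|^2)$. This gives
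\[
E_2=\big(c_1-\log3,\ c_s-c_b+\Ccal(2|b|^2)\big).
\]
As $c_b-c_1\le\log|b|^2$, the sum rate of $E_2$ is at least $c_s-\log\frac32$. Since receiver~2 recovers both messages, it may instead use the maximum likelihood rule for the pair, which is a minimum distance search.

Given $R_1\le c_1-\log3$, use $E_1$ and $E_2$ for the fractions of time
\[
\theta_1=\frac{[R_1-D]^+}{c_1},\qquad\theta_2=\frac{\min\{R_1,D\}}{c_1-\log3},
\]
whose sum is at most one, and use $E_0$ for the rest. The cognitive rate is $R_1$, and the sum rate is at least $c_s-\kappa[R_1-D]^+-\log\frac32$. The three searches form one minimum distance search over the concatenated candidates. Only the third involves the cognitive message, and it contributes at most $e^{ND}$ candidates for each primary message. This proves \eqref{eq:gapin}.

For the last claim, if $R_1\ge\log3$ and $R_2\ge\log2$, subtracting these amounts turns \eqref{eq:gapout} into \eqref{eq:gapin}. If $R_1<\log3$, use $E_0$ and note that $R_2\le c_s+\log2$. If $R_2<\log2$, use $E_1$.
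\end{IEEEproof}

\section{An unmodified primary link}
\label{sec:legacy}

\subsection{Approximate capacity under the coexistence conditions}

The coexistence conditions of~\cite{JV} require the primary user to keep the rate $\Ccal(P_2)$ and a single-user decoder. We take this decoder to be the maximum likelihood rule of the undisturbed link,
\[
\psi(y)=\arg\min_m\|y-x_2(m)\|,
\]
and we allow gain and phase control in front of it.

Let $\Cleg$ be the supremum of the rates $R_1$ for which there are codes and gains $g_N\in\mathbb C\setminus\{0\}$ with the following properties. The primary rate tends to $\Ccal(P_2)$, the cognitive error probability vanishes, and
\begin{subequations}
\label{eq:coexist}
\begin{align}
\Pr[\psi(X_2+Z_2)\ne W_2]&\to0,\\
\Pr[\psi(Y_2/g_N)\ne W_2]&\to0.
\end{align}
\end{subequations}
Thus the primary link works whether the cognitive user is off or on. The primary codebook may be chosen to suit the cognitive user, so an upper bound on $\Cleg$ holds for every capacity achieving primary code.

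Let $p^*\in(0,P_1)$ be the unique solution of
\begin{equation}
\sqrt{1+|b|^2p}=1+|b|\sqrt{(P_1-p)/P_2}.
\label{eq:pstar}
\end{equation}
The choice $\al P_1=p^*$ makes the primary rate in \eqref{eq:tin} equal to $\Ccal(P_2)$. Hence $\Cleg\ge\Ccal(p^*)$, and equality holds for $|b|\le1$~\cite[Th.~3.1]{JV}.

\begin{thm}{\textbf{Coexistence in ``strong interference''.}}
\label{thm:legacy}
For $|b|>1$ and all $a$, $P_1$ and $P_2$,
\[
\Ccal(p^*)\le\Cleg\le\Ccal\big(p^*+(1-1/|b|)^2\big).
\]
\end{thm}

With $R^*=\Ccal(p^*)$, the gap is $\Ccal\big((1-1/|b|)^2e^{-R^*}\big)$. It is less than one bit, and it vanishes as $R^*\to\infty$ or $|b|\to1$.

The loss relative to a primary receiver that decodes the cognitive message is unbounded. Take $a=0$, $P_1=P_2=P$ and $|b|^2=1+P$. A primary receiver that first decodes and removes $X_1$ supports $R_1=R_2=\Ccal(P)$. On the other hand, \eqref{eq:pstar} gives $p^*\le1+2/|b|$, so $\Cleg$ is at most two bits for every $P$.

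For the proof we couple the disturbances in the two parts of \eqref{eq:coexist}. The coupling comes from the innovation process of nonlinear filtering~\cite{FKK}; see~\cite{EM} for a related use in entropy inequalities.

\begin{lem}
\label{lem:couple}
Let $(W,X)$ be finitely valued, with $X\in\RR^d$, and let $Z\sim\Ncal(0,I)$ be independent of them. Suppose $I(X;X+Z|W)=N\Ccal(p)$ and $\beta\ge1$. Then there is $G\sim\Ncal(0,I)$, jointly distributed with $(W,X,Z)$ and independent of $W$, such that
\[
\tfrac1d\EE\langle G,\beta X+Z\rangle\ge\frac{1+\beta p}{\sqrt{1+p}}.
\]
\end{lem}

\begin{IEEEproof}
Write $Z=B_1$ for a Brownian motion $B$ independent of $(W,X)$. Put $\xi_s=sX+B_s$, $\widehat X_s=\EE[X|W,\xi_s]$ and $m(s)=\frac1d\EE\|X-\widehat X_s\|^2$. The innovation process
\[
\widetilde B_s=B_s+\int_0^s(X-\widehat X_z)\,dz
\]
is a Brownian motion independent of $W$. Let
\[
G=\int_0^1f(s)\,d\widetilde B_s,\qquad f(s)=\frac{\sqrt{1+p}}{1+sp}.
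\]
Since $\int_0^1f^2=1$, the vector $G$ is standard Gaussian and independent of $W$.

The error $X-\widehat X_s$ is orthogonal to $\xi_s$ and to $B_1-B_s$, so $\frac1d\EE\langle X-\widehat X_s,B_1\rangle=-s\,m(s)$. It follows that
\begin{equation}
\tfrac1d\EE\langle G,\beta X+Z\rangle=\int_0^1f(s)\big(1+(\beta-s)m(s)\big)ds.
\label{eq:corr}
\end{equation}
By~\cite{GSV}, $M(s):=\int_0^sm$ equals $\frac1NI(X;\sqrt sX+Z|W)$. So $M(1)=\Ccal(p)$, and the conditional entropy power inequality gives
\[
e^{M(s)}\ge s(1+p)+(1-s)=1+sp,\quad s\in[0,1].
\]
The weight $f(s)(\beta-s)$ is decreasing. Integration by parts therefore shows that \eqref{eq:corr} does not increase when $m(s)$ is replaced by $p/(1+sp)$. After this replacement it equals $(1+\beta p)/\sqrt{1+p}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{thm:legacy}]
Take a sequence of codes as in the definition of $\Cleg$, and define $p_N$ by \eqref{eq:pN}. Along a subsequence, $p_N\to p\le P_1$ with $\Ccal(p)\ge R_1$. Let $G$ be given by Lemma~\ref{lem:couple} for $(W_2,X_1,Z_2)$ and $\beta=|b|$. Let $G'$ be a standard Gaussian vector independent of everything else.

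Fix $\rho\in(0,1)$ and $\tau>0$. With the phase rotation $\omega=|g_N|/g_N$, put
\begin{gather*}
\widetilde Y=\omega Y_2,\qquad\widetilde G=\omega\big(\rho G+\sqrt{1-\rho^2}\,G'\big),\\
T=X_2+\widetilde G+\tau\widetilde Y.
\end{gather*}
The vector $\widetilde G$ is standard Gaussian and independent of $W_2$. By \eqref{eq:coexist}, both $X_2+\widetilde G$ and $\widetilde Y/|g_N|$ lie in the decision region of $W_2$ with probability tending to one. This region is convex, so it then also contains $T/(1+\tau|g_N|)$. By Fano's inequality,
\begin{equation}
\tfrac1N\big(h(T)-h(T|W_2)\big)\ge\Ccal(P_2)-o(1).
\label{eq:fanoT}
\end{equation}

Let $u=\frac1d\EE\langle X_2,\widetilde Y\rangle$ and $w=\frac1d\EE\langle\widetilde G,\widetilde Y\rangle$. Note that $\frac1d\EE\|\widetilde Y\|^2\le\Lambda_0:=\Lambda(0)$. The Gaussian maximum entropy bound and concavity of the logarithm give
\begin{equation}
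\tfrac1N\big(h(T)-h(G)\big)\le\Ccal(P_2)+\frac{2\tau(u+w)+\tau^2\Lambda_0}{1+P_2}.
\label{eq:hT}
\end{equation}
Given $(W_2,G,\widetilde Y)$, the vectors $\widetilde G+\tau\widetilde Y$ and $\widetilde G$ are Gaussian with covariance $(1-\rho^2)I$, and their means differ by $\tau\widetilde Y$. By joint convexity of relative entropy,
\[
\EE\,\KL\big(P_{\widetilde G+\tau\widetilde Y|W_2}\,\big\|\,\Ncal(0,I)\big)\le\frac{N\tau^2\Lambda_0}{1-\rho^2}.
\]
The left side equals $h(G)-h(T|W_2)+2N\tau w+\frac{\tau^2}2\EE\|\widetilde Y\|^2$. Hence
\begin{equation}
\tfrac1N\big(h(T|W_2)-h(G)\big)\ge2\tau w-\frac{\tau^2\Lambda_0}{1-\rho^2}.
\label{eq:hTW}
\end{equation}
Combining \eqref{eq:fanoT}--\eqref{eq:hTW} gives $P_2w\le u+K\tau+o(1)$, where $K$ depends only on $\rho$ and the channel parameters.

By Lemma~\ref{lem:couple} and \eqref{eq:mean},
\[
w\ge\rho\,\frac{1+|b|p_N}{\sqrt{1+p_N}},\qquad u\le P_2+|b|\sqrt{(P_1-p_N)P_2}.
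\]
Letting $N\to\infty$, then $\tau\to0$, and then $\rho\to1$, we obtain
\begin{equation}
\frac{1+|b|p}{\sqrt{1+p}}\le1+|b|\sqrt{(P_1-p)/P_2}.
\label{eq:legacy}
\end{equation}
If $p\le p^*$ we are done. Otherwise the right side of \eqref{eq:legacy} is at most $\sqrt{1+|b|^2p^*}$, by \eqref{eq:pstar}. The square of the left side is
\[
1+|b|^2p-(|b|-1)^2\frac p{1+p}.
\]
Therefore $p\le p^*+(1-1/|b|)^2$.
\end{IEEEproof}

\subsection{On the limits of the weak interference formula}

One might expect that $\Cleg=\Ccal(p^*)$ for every $b$. This is false. The example below adapts the expurgation idea of~\cite{LapMAC}.

\begin{lem}
\label{lem:example}
For $a=-1/5$, $|b|=10$, $P_1=0.13$ and $P_2=1$, we have $\Cleg\ge\Ccal(0.09)>\Ccal(p^*)$.
\end{lem}

\begin{IEEEproof}
At $p=0.09$ the two sides of \eqref{eq:pstar} are $\sqrt{10}$ and $3$, so $p^*<0.09$. Fix $R_1<\Ccal(0.09)$. Take a reliable Gaussian channel code of this rate that is closed under negation and whose codewords $c$ satisfy $\|c\|^2=0.09d$. Let $X_1=c(W_1)+X_2/5$, with $\|X_2\|^2=d$. The cognitive power is $0.13$, and
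\[
Y_1=c(W_1)+Z_1,\qquad Y_2=10\,c(W_1)+3X_2+Z_2.
\]

The projection of a uniform unit vector in $\RR^d$ on a fixed plane has squared length above $x$ with probability $(1-x)^{N-1}$. Since $1.09\,(1-0.29^2)<1$, such a vector has, with probability tending to one, normalized correlation at most $0.29$ in absolute value with every cognitive codeword. Draw the directions of the primary codewords independently from the uniform law conditioned on this event. For large $N$ the conditioned law has density at most $2$. So the usual random coding bound makes the code reliable on the undisturbed link, at rates that increase slowly enough to $\Ccal(P_2)=\log2$.

The primary codewords have equal norms, so $\psi$ maximizes the score $\frac1d\langle x_2(m),Y_2\rangle$. The score of the transmitted codeword tends to $3$ in probability. The vectors $10\,c(W_1)/\sqrt d$ and $(3X_2+Z_2)/\sqrt d$ are asymptotically orthogonal, with norms tending to $3$ and $\sqrt{10}$. Except with probability $2\cdot2^N(0.49)^{N-1}\to0$, the direction of every other codeword projects on their span with squared length at most $0.51$. Its score is then at most $o(1)$ plus
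\[
\max_{|z|\le0.29}\Big(3z+\sqrt{10\,(0.51-z^2)}\Big)=0.87+\sqrt{4.259}<2.94.
\]
Both error probabilities in \eqref{eq:coexist} thus vanish on average over the primary codebook, with $g_N=1$, and hence for some sequence of codebooks.
\end{IEEEproof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For receivers described by a record with convex cells, we showed that the name of the ``primary decodes cognitive'' regime describes every scheme that reaches the Pareto boundary in it. Throughout strong interference we found the cost of decoding less to within a constant gap. For an unmodified minimum distance receiver we found the largest cognitive rate to within a gap that vanishes at high rates.

The last two results are approximate. The exact value of $\Cleg$ for $|b|>1$ remains open, and Lemma~\ref{lem:example} suggests that it involves a packing problem for two codebooks. We also placed no limit on the cognitive receiver, which under DPC decodes an auxiliary codeword correlated with the primary signal. The joint trade-off, with both receivers limited, is a natural next problem.

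\begin{thebibliography}{99}

\bibitem{DMT} N.~Devroye, P.~Mitran, and V.~Tarokh, ``Achievable rates in cognitive radio channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, 2006.

\bibitem{JV} A.~Jovi\v{c}i\'c and P.~Viswanath, ``Cognitive radio: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, 2009; arXiv:cs/0604107.

\bibitem{WVA} W.~Wu, S.~Vishwanath, and A.~Arapostathis, ``Capacity of a class of cognitive radio channels: Interference channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~11, 2007.

\bibitem{MYK} I.~Mari\'c, R.~Yates, and G.~Kramer, ``Capacity of interference channels with partial transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

\bibitem{RTD} S.~Rini, D.~Tuninetti, and N.~Devroye, ``New results on the capacity of the Gaussian cognitive interference channel,'' arXiv:1007.1243, 2010.

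\bibitem{RTD2} S.~Rini, D.~Tuninetti, and N.~Devroye, ``Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, 2012; arXiv:1010.5806.

\bibitem{VV} M.~Vaezi and M.~Vu, ``Superposition coding-based bounds and capacity for the cognitive Z-interference channels,'' arXiv:1101.1920, 2011.

\bibitem{LapNN} A.~Lapidoth, ``Nearest neighbor decoding for additive non-Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~5, 1996.

\bibitem{LapMAC} A.~Lapidoth, ``Mismatched decoding and the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~5, 1996.

\bibitem{BET} F.~Baccelli, A.~El~Gamal, and D.~Tse, ``Interference networks with point-to-point codes,'' arXiv:1102.2868, 2011.

\bibitem{SGSM} J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez, ``Information-theoretic foundations of mismatched decoding,'' arXiv:2003.11694, 2020.

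\bibitem{DTD} A.~Dytso, D.~Tuninetti, and N.~Devroye, ``Interference as noise: Friend or foe?'' arXiv:1506.02597, 2015.

\bibitem{QHY} M.~Qiu, Y.-C.~Huang, and J.~Yuan, ``Discrete signaling and treating interference as noise for the Gaussian interference channel,'' arXiv:2006.00151, 2020.

\bibitem{MGKS} I.~Mari\'c, A.~Goldsmith, G.~Kramer, and S.~Shamai, ``On the capacity of interference channels with one cooperating transmitter,'' \emph{Eur. Trans. Telecommun.}, vol.~19, 2008; arXiv:0710.3375.

\bibitem{Costa} M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.

\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono, ``Improved analysis for a proximal algorithm for sampling,'' in \emph{Proc. Conf. Learning Theory}, 2022.

\bibitem{KO} B.~Klartag and O.~Ordentlich, ``The strong data processing inequality under the heat flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, 2025.

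\bibitem{BL} H.~J.~Brascamp and E.~H.~Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.

\bibitem{BGL} D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{Yu} Y.~Yu, ``On an inequality of Karlin and Rinott concerning weighted sums of i.i.d. random variables,'' \emph{Adv. Appl. Probab.}, vol.~40, 2008.

\bibitem{GSV} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.

\bibitem{PP} M.~Payar\'o and D.~P.~Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.

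\bibitem{FKK} M.~Fujisaki, G.~Kallianpur, and H.~Kunita, ``Stochastic differential equations for the non linear filtering problem,'' \emph{Osaka J. Math.}, vol.~9, 1972.

\bibitem{EM} R.~Eldan and D.~Mikulincer, ``Stability of the Shannon--Stam inequality via the F\"ollmer process,'' \emph{Probab. Theory Related Fields}, vol.~177, 2020.

\end{thebibliography}

\end{document}
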